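\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\joint}{\textsc{Joint}}
\newcommand{\mixed}{\textsc{MixedJoint}}
\newcommand{\linv}{\ell_{\mathrm{inv}}}
\DeclareMathOperator{\dist}{dist}

\title{Instance-Optimal Joint Mechanisms For Differentially Private Top-$k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a pure differentially private algorithm for ranking the $k$ most frequent of $d$ items that is optimal on every dataset, up to absolute constants. The comparison is with all private mechanisms that treat item names symmetrically, including those designed with advance knowledge of the sorted counts. The result holds for every bound on the number of items a user may contribute to, which answers a question of Gillenwater, Joseph, Mu\~noz Medina, and Ribero. When contributions are unrestricted, we show that their joint exponential mechanism is already instance optimal for its own loss. We also prove that no mechanism has such a guarantee under approximate differential privacy.
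\end{abstract}

\section{Introduction}

In top-$k$ selection, users vote for items, and an analyst wants the $k$ most popular items in order. Under differential privacy (DP)~\cite{DMNS06}, the analyst can select one item at a time by ``peeling''~\cite{BLST10,DR19,MS20}, add noise to the counts~\cite{SU16,QSZ21}, or sample a whole sequence from the exponential mechanism \joint{} of Gillenwater et al.~\cite{GJMR22}.

Worst-case analysis gives little help in choosing among these. The known worst-case bounds for \joint{} and pure DP peeling have the same order, yet \joint{} is far more accurate on several real datasets. Gillenwater et al.\ attribute this to the gaps between counts, and their evidence is empirical. They also observe that Laplace noise is better when each user votes for one item, and they ask for the best approach when each user votes for at most $m$ items, with $1<m<d$. Both points lead to one question: what is the least error possible on a given dataset, and does one mechanism attain it on all datasets?

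For most problems this question is vacuous, because a private mechanism can hard-code the answer for any one dataset. In top-$k$, however, the answer consists only of item names. A mechanism that treats names symmetrically cannot hard-code it, even if it was built for the exact sorted counts. We therefore compete with all such mechanisms.

\subsection{Our Contributions}

Our main result is a mechanism, \mixed, that meets this benchmark for every $m$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
There is an absolute constant $C$ such that, for all $d,k,m,\eps$, \mixed{} is $C\eps$-DP and
\[
\PP[\text{\mixed{} has error}>Ct\text{ on }c]\le 20\,\PP[M\text{ has error}>t\text{ on }c]
\]
for every dataset $c$, every $t\ge0$, and every symmetric $\eps$-DP mechanism $M$. It runs in polynomial time, and in time $O(d\log d+k^2\log k)$ when $m\ge k$.
\end{theorem}

The bound has no additive term and no logarithmic factor. It covers exact recovery ($t=0$), arbitrarily small failure probabilities, and expected error. It holds for signed maximum error and $\ell_\infty$ error simultaneously. The proof also gives an explicit function of the sorted counts that characterizes the optimal error.

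Two further results accompany it.
\begin{itemize}
\item When $m=d$, \joint{} itself is instance optimal for signed maximum error. With privacy parameter $32\eps/\eta$, it comes within a factor $1+\eta$ of every symmetric $\eps$-DP mechanism (Theorem~\ref{thm:joint}). No mechanism improves this dependence on $\eta$ (Proposition~\ref{prop:tradeoff}).
\item Under approximate DP, instance optimality is impossible. Every mechanism has error $\Omega(\sqrt k/\eps)$ on some dataset where a symmetric competitor has error $O(\log(1/\delta)/\eps)$ (Theorem~\ref{thm:approx}).
\end{itemize}

These results are theoretical. Our value of $C$ is large, and for $m<k$ the sampler uses an approximation scheme for the permanent.

\subsection{Related Work}

The closest earlier work is~\cite{GJMR22}, whose product formula for counting sequences we use. Wu and Zhang~\cite{WZ24} gave a faster variant of \joint{} with the same worst-case guarantee. Shekelyan and Loukides~\cite{SL22} gave a joint mechanism for unordered sets. When $m\ge k$, the first step of \mixed{} is a close variant of theirs. Durfee and Rogers~\cite{DR19} treat bounded contributions with noise calibrated to the bound. The lower bounds of~\cite{BU17,SU17} are worst-case. Mechanisms that exploit large gaps appear in~\cite{CHS14,ZW22}, and permute-and-flip is Pareto optimal within a natural class for $k=1$~\cite{MS20}. To our knowledge, no mechanism for general $k$ was known to be optimal on every dataset.

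Instance optimality in DP is usually measured against unbiased mechanisms or over a neighborhood of nearby datasets~\cite{AD20,HLY21}. Comparing against an algorithm that knows the input up to a permutation is an idea from computational geometry~\cite{ABC17} and distribution estimation~\cite{OS15}. For the latter problem, multiplicative guarantees against this benchmark are impossible, as Ye, Feldman, and Talwar discuss~\cite{YFT25}.

Our pure DP lower bounds refine the packing method~\cite{HT10}. Lemma~\ref{lem:minor} uses the classical device of superimposing two matchings (see, e.g.,~\cite{JSV04}). Theorem~\ref{thm:approx} combines propose-test-release~\cite{DL09} with a standard fingerprinting argument~\cite{BUV14,SU17,N23}.

\section{Preliminaries}

\paragraph{Notation.} We write $[d]=\{1,\dots,d\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$. The entries of $c$ in sorted order are $c_{(1)}\ge\dots\ge c_{(d)}$. When analyzing a fixed $c$, we name the items so that $c_j=c_{(j)}$.

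\begin{definition}
A \emph{dataset} is a count vector $c\in\mathbb Z_{\ge0}^d$. Given a \emph{contribution bound} $m\in[d]$, datasets $c,c'$ are \emph{neighbors} if $c'=c\pm x$ for some $x\in\{0,1\}^d$ with at most $m$ ones. A mechanism $M$ maps a dataset to a random sequence $S=(s_1,\dots,s_k)$ of distinct items. It is \emph{$(\eps,\delta)$-DP} if $\PP[M(c)\in E]\le e^\eps\PP[M(c')\in E]+\delta$ for all neighbors and all events $E$. It is \emph{$\eps$-DP} if $\delta=0$.
\end{definition}

Let $\dist(c,c')$ be the least number of neighbor steps from $c$ to $c'$. The output probabilities of an $\eps$-DP mechanism on $c$ and $c'$ differ by a factor of at most $e^{\eps\dist(c,c')}$.

\begin{definition}
The \emph{signed}, \emph{$\ell_\infty$}, and \emph{inversion} errors of $S$ on $c$ are
\[
\ell_+=\max_{r\in[k]}(c_{(r)}-c_{s_r}),\qquad
\ell_\infty=\max_{r\in[k]}|c_{(r)}-c_{s_r}|,\qquad
\linv=\max_{r\in[k]}\ \max_{j\notin\{s_1,\dots,s_{r-1}\}}(c_j-c_{s_r}).
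\]
A sequence is \emph{$t$-good} for $c$ if $\ell_+\le t$.
\end{definition}

We have $0\le\ell_+\le\ell_\infty\le\linv$. For the last inequality, one of the top $r$ items is missing from $s_1,\dots,s_{r-1}$, and one of $s_1,\dots,s_r$ has count at most $c_{(r)}$. Unlike $\ell_\infty$, inversion error charges in full for omitting a popular item. We always judge competitors by the most lenient of the three errors.

\begin{definition}
A permutation $\pi$ of $[d]$ acts on sequences entrywise and on datasets by $(\pi c)_{\pi(j)}=c_j$. We call $\pi c$ a \emph{relabeling} of $c$. The \emph{optimal failure probability} is
\[
\beta_\eps(c,t)=\inf_{M\text{ is }\eps\text{-DP}}\ \max_\pi\ \PP[M(\pi c)\text{ is not $t$-good for }\pi c].
\]
\end{definition}

The mechanism in the infimum may depend on $c$ and $t$. Call $M$ \emph{symmetric} if $M(\pi c)$ and $\pi M(c)$ always have the same distribution. Peeling, noise addition, and \joint{} are symmetric. Every symmetric $\eps$-DP mechanism has $\PP[\ell_+>t]\ge\beta_\eps(c,t)$ on every $c$.

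The exponential mechanism~\cite{MT07} samples outputs in proportion to positive weights. It is $2a$-DP if each log-weight changes by at most $a$ between neighbors. We analyze its accuracy through the growth of the total weight.

\begin{lemma}\label{lem:growth}
Give each of finitely many outputs a weight $\mu(o)>0$ and a radius $R(o)\ge0$, and let $Z(u)=\sum_{R(o)\le u}\mu(o)$. Suppose $Z(T)>0$ and $Z(u)\le(1+\alpha e^{\theta u})Z(T)$ for all $u>T$, where $\theta>0$. If $\eta\in(0,1]$ and $\lambda\ge2\theta/\eta$, then sampling in proportion to $\mu e^{-\lambda R}$ gives
\[
\PP[R>(1+\eta)T]\le2\alpha\,\PP[R\le T].
\]
\end{lemma}
\begin{proof}
Let $T'=(1+\eta)T$, and note that $\lambda-\theta\ge\lambda/(1+\eta)$. Outputs with $R>T'$ have total mass
\[
\int_{T'}^\infty\lambda e^{-\lambda u}\big(Z(u)-Z(T')\big)\,du
\le\frac{\lambda}{\lambda-\theta}\,\alpha Z(T)e^{-(\lambda-\theta)T'}\le2\alpha Z(T)e^{-\lambda T}.
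\]
Outputs with $R\le T$ have total mass at least $Z(T)e^{-\lambda T}$.
\end{proof}

\section{Instance Optimality of \joint}

In this section $m=d$. With privacy parameter $\eps'$, \joint{} samples $S$ in proportion to $e^{-\eps'\ell_+/2}$.

\begin{theorem}\label{thm:joint}
Let $\eta\in(0,1]$. With privacy parameter $32\eps/\eta$, \joint{} satisfies
\[
\PP[\ell_+>(1+\eta)t]\le4\beta_\eps(c,t)\qquad\text{for all $c$ and all $t\ge0$.}
\]
\end{theorem}

Let $T_r(t)=\max\{j:c_j\ge c_r-t\}$. Choosing $s_1,\dots,s_k$ in turn, as in~\cite{GJMR22}, shows that the number of $t$-good sequences is
\[
N(t)=\prod_{r=1}^k\big(T_r(t)-r+1\big).
\]
By Lemma~\ref{lem:growth}, \joint{} is accurate unless $N$ grows quickly. The next lemma shows that quick growth defeats every mechanism.

\begin{lemma}\label{lem:N}
Suppose $\beta=\beta_\eps(c,t)<1$, and let $b=\beta/(1-\beta)$. Then $N(u)\le(1+be^{4\eps u})^2N(t)$ for all $u>t$.
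\end{lemma}
\begin{proof}
Let $I_i=\{j:iu\le c_1-c_j<(i+1)u\}$ for $i\in\mathbb Z$. Fix a parity. The \emph{zones} $I_i\cup I_{i+1}$, for $i$ of that parity, partition $[d]$ into intervals. Call $I_i\cap[k]$ the \emph{rows} of the zone, and define
\[
q=\prod_{\text{rows }r}\frac{T_r(t)-r+1}{T_r(u)-r+1}.
\]
The values of $q$ for the two parities multiply to $N(t)/N(u)$. It therefore suffices to prove $1/q\le1+be^{4\eps u}$.

Let $\pi$ shuffle each zone uniformly and independently, and set $c^\pi_j=c_{\pi(j)}$. We claim that any fixed $S$ is $t$-good for $c^\pi$ with probability at most $q$. Goodness means that $\pi(s_r)\le T_r(t)$ for all $r$. Assume this holds for at least one $\pi$.

Consider a zone $\{r_0+1,\dots,r_1\}$ and a row $r=r_0+i$, so that $T_r(t)\le T_r(u)\le r_1$. The items $s_1,\dots,s_r$ lie in $[r_1]$, so at least $i$ of them lie in the zone. Hence the $i$th item of the zone to appear in $S$, say $z_i$, appears by position $r$. Goodness then requires $\pi(z_i)\le T_r(t)$. Given the corresponding events for $z_1,\dots,z_{i-1}$, this has probability $(T_r(t)-r+1)/(r_1-r+1)$. Multiplying over rows and zones proves the claim.

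Now let $c^0$ give each item the smallest count in its zone. Every $c^\pi$ arises from $c^0$ by adding at most $2u$ users. Suppose the $\eps$-DP mechanism $M$ fails with probability at most $\beta'<1$ on every relabeling of $c$. Let $g$ be the probability, over $M$ and $\pi$, that $M(c^0)$ is $t$-good for $c^\pi$. The claim gives $g\le q$. Privacy gives $g\ge(1-\beta')e^{-2\eps u}$ and $1-g\le\beta'e^{2\eps u}$. Thus
\[
\frac1q\le1+\frac{1-g}{g}\le1+\frac{\beta'}{1-\beta'}e^{4\eps u}.
\]
Let $\beta'$ decrease to $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Assume $\beta<1$. By Lemma~\ref{lem:N}, we can apply Lemma~\ref{lem:growth} with $Z=N$, $\theta=8\eps$, $\lambda=16\eps/\eta$, and $\alpha=2b+b^2=(1-\beta)^{-2}-1$. The failure probability $f$ satisfies $f\le2\alpha(1-f)$. Hence $f\le2\alpha/(1+\alpha)=2(1-(1-\beta)^2)\le4\beta$.
\end{proof}

Some slack of this kind is unavoidable. The proof appears in Appendix~\ref{app:tradeoff}.

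\begin{proposition}\label{prop:tradeoff}
For all $\eps,\eta\in(0,1]$ there is a value of $d=k=m$ for which every $\eps'$-DP mechanism with the guarantee of Theorem~\ref{thm:joint} has $\eps'\ge\eps/(25\eta)$.
\end{proposition}

\section{A Joint Mechanism for Every Contribution Bound}

Now let $m$ be arbitrary. Set $\kappa=\eps/m$ if $m<k$, and $\kappa=0$ if $m\ge k$. Let $\gamma=18\kappa$ and $\lambda=2^{17}\eps$. \mixed{} has two steps. Each samples in proportion to $\mu e^{-\lambda R}$.

\begin{enumerate}
\item \textbf{Select a set} $A$ of $k$ items. The radius $R(A)$ is the least $u\ge0$ such that $A$ contains every item with count above $c_{(k)}+u$ and none with count below $c_{(k)}-u$. The weight is
\[
\mu(A)=\exp\Big(-\gamma\Big(\sum_{r\le k}c_{(r)}-\sum_{j\in A}c_j\Big)\Big).
\]
\item \textbf{Order the set.} Let $v_1\ge\dots\ge v_k$ be the counts in $A$.
\begin{enumerate}
\item If $m<k$, sample and output an ordering $S$ of $A$, with
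\[
R(S)=\max_r|v_r-c_{s_r}|,\qquad\mu(S)=\exp\Big(-\gamma\sum_r|v_r-c_{s_r}|\Big).
\]
\item If $m\ge k$, sample a function $y\colon A\to[k]$, with $R(y)=\max_{j\in A}|v_{y(j)}-c_j|$ and $\mu(y)=1$. Output $A$ in increasing order of $y$, breaking ties at random.
\end{enumerate}
\end{enumerate}

\paragraph{Discussion of the utilities.} The radius plays the role of \joint's utility. The weight $\mu$ acts like Laplace noise of scale $\Theta(m/\eps)$, and suppresses outputs with many separate errors. The radii are two-sided so that they control $\linv$. This turns the product formula for $N$ into the permanent of a staircase matrix, and such permanents are \#P-hard in general~\cite{LM26}. Step 2(b) avoids them by letting several items claim the same rank. Step 2(a) cannot do this, since a rank claimed by many items would give $\log\mu$ high sensitivity.

\begin{lemma}\label{lem:privacy}
\mixed{} is $(4\lambda+108\eps)$-DP.
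\end{lemma}
\begin{proof}
Adding a user raises at most $m$ counts by one. For any fixed set of items, it therefore raises each order statistic by zero or one, and raises at most $m$ of them. Each radius changes by at most $1$. The value $\log\mu$ changes by at most $\gamma m$ in Step 1 and, for fixed $A$, by at most $2\gamma m$ in Step 2. Since $\gamma m\le18\eps$, composition gives the result.
\end{proof}

\subsection{The Hardness of a Dataset}

\begin{definition}
A \emph{$t$-split} is a triple $(U,X,Y)$ of consecutive intervals of $[d]$ such that $\emptyset\ne U\subseteq[k]$ and $c_j<c_{\max U}-t$ for all $j\in Y$. The intervals $X$ and $Y$ may be empty. Its \emph{zone} is $U\cup X\cup Y$, and the \emph{width} of a zone is its largest count minus its smallest. Its polynomial is
\[
\Lambda(\rho)=\sum_{j\ge0}\rho^j\binom{|U|}{j}\binom{|Y|}{j}\Big/\binom{|X|+j}{j}.
\]
Let $\rho_w=e^{-2\kappa w}$. The \emph{hardness} of $c$ at error $t$ is
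\[
H=H(c,t)=\sup\ e^{-2\eps w}\Big(\prod_i\Lambda_i(\rho_w)-1\Big).
\]
The supremum is over $w>0$ and all families of $t$-splits with disjoint zones of width at most $w$.
\end{definition}

Each term of $\Lambda$ counts ways to spoil a good sequence by exchanging $j$ items, discounted by the privacy cost of the exchanges.

\begin{lemma}\label{lem:lower}
$\beta_\eps(c,t)\ge H/(1+H)$.
\end{lemma}
\begin{proof}
Let $M$ be $\eps$-DP and fail with probability at most $\beta$ on every relabeling of $c$. Replacing $M(x)$ by $\pi^{-1}M(\pi x)$ for uniform $\pi$, we may assume $M$ is symmetric. Let $p$ be the distribution of $M(c)$. Fix $w$ and a family of splits. Discard those with $Y=\emptyset$, which have $\Lambda=1$.

Suppose $\pi$ consists of $J\le k$ disjoint transpositions, each within a zone. Then $\pi c$ arises by raising $J$ counts and lowering $J$ counts, each by at most $w$. So $\dist(c,\pi c)\le2w\lceil J/m\rceil$, and
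\begin{equation}\label{eq:swap}
p(\pi S)\ge e^{-2\eps w}\rho_w^J\,p(S).
\end{equation}

Call the first $|U|$ items of a zone to appear in a sequence its \emph{leaders}. In a $t$-good sequence, the first $\max U$ entries have counts at least $c_{\max U}-t$, so their indices are below $\min Y$. At most $\min U-1$ of them precede the zone. The sequence therefore has $|U|$ leaders, all in $U\cup X$. For any sequence with all its leaders, let its \emph{type} be the vector $(j_i)$, where $j_i$ counts its leaders in $Y_i$. Good sequences have type zero.

Fix a nonzero type $(j_i)$ and a good $S$. In each zone, choose $j_i$ leaders, $j_i$ items of $Y_i$, and a matching between them. Let $\pi$ exchange the matched items. Then $\pi S$ has type $(j_i)$, and there are $\prod_i\binom{|U_i|}{j_i}\binom{|Y_i|}{j_i}j_i!$ choices of $\pi$.

Conversely, fix $S'=\pi S$. The permutation $\pi$ matches the $j_i$ leaders of $S'$ in $Y_i$ with some of its $|X_i|+j_i$ non-leaders in $U_i\cup X_i$. So at most $\prod_i\binom{|X_i|+j_i}{j_i}j_i!$ pairs $(S,\pi)$ produce $S'$. Summing \eqref{eq:swap} over all pairs gives
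\[
p(\text{type }(j_i))\ge(1-\beta)e^{-2\eps w}\prod_i\rho_w^{j_i}\binom{|U_i|}{j_i}\binom{|Y_i|}{j_i}\Big/\binom{|X_i|+j_i}{j_i}.
\]
Sum over nonzero types and take the supremum to get $\beta\ge(1-\beta)H$.
\end{proof}

We next show that \mixed{} is accurate whenever $H$ is small. \emph{Until Section~\ref{sec:overall}, assume $t>0$ and $H\le1/3$.} Let $\Phi(x)=1+H(e^x-1)$. Direct expansion shows, for $x,x'\ge0$, that
\begin{equation}\label{eq:phi}
\Phi(x)\Phi(x')\le\Phi(x+x'),\qquad\text{and}\qquad1+He^x\le\Phi(2x)\ \text{ if }e^x\ge\sqrt3.
\end{equation}
For sets $P$ and $Q$, define
\[
\Gamma_{P,Q}(\rho)=\sum_{j\ge0}\rho^j\sqrt{\binom{|P|}{j}\binom{|Q|}{j}}.
\]
Let $f=\sum_jf_j\rho^j$ be any $\Lambda$ or $\Gamma$. Then $j!f_j$ is the product of the first $j$ terms of a nonincreasing nonnegative sequence. Hence $\binom{i+j}{i}f_{i+j}\le f_if_j$, which gives $f(x+x')\le f(x)f(x')$ for $x,x'\ge0$. In particular,
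\begin{equation}\label{eq:power}
f(K\rho)\le f(\rho)^K\qquad\text{for positive integers }K.
\end{equation}

A large middle interval $X$ weakens a split. Using two splits of the same zone cancels this effect. A \emph{$t$-pair} consists of nonempty intervals $P,Q$ such that $\min Q\le k+1$ and every count in $P$ exceeds every count in $Q$ by more than $2t$. Its zone runs from $\min P$ to $\max Q$.

\begin{lemma}\label{lem:pairs}
Suppose a nonempty family of $t$-pairs has disjoint zones of width at most $w$. Then $e^{4\eps w}\ge3$ and $\prod_i\Gamma_{P_i,Q_i}(\rho_w)\le\Phi(4\eps w)$.
\end{lemma}
\begin{proof}
For each pair, divide the items between $P$ and $Q$ into $X_1$, those with count at least $c_{\max P}-t$, and the rest, $X_2$. Both $(P,X_1,X_2\cup Q)$ and $(P\cup X_1,X_2,Q)$ are $t$-splits. Call their polynomials $\Lambda$ and $\Lambda'$. For $j\le\min(|P|,|Q|)$, the product of their $j$th coefficients is
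\[
\binom{|P|}{j}\binom{|Q|}{j}\cdot\frac{\binom{|X_1|+|P|}{j}}{\binom{|X_1|+j}{j}}\cdot\frac{\binom{|X_2|+|Q|}{j}}{\binom{|X_2|+j}{j}}\ge\binom{|P|}{j}\binom{|Q|}{j}.
\]
By Cauchy--Schwarz, $\Gamma_{P,Q}\le\sqrt{\Lambda\Lambda'}$. The definition of $H$, applied to both families of splits, gives
\[
1+e^{-2\eps w}\le1+\rho_w\le\prod_i\Gamma_{P_i,Q_i}(\rho_w)\le1+He^{2\eps w}.
\]
Since $H\le1/3$, we get $e^{4\eps w}\ge3$. Now apply \eqref{eq:phi}.
\end{proof}

\subsection{Selecting a Set}

\begin{lemma}\label{lem:set}
Step 1 satisfies $\PP[R(A)>4t]\le12H$.
\end{lemma}
\begin{proof}
Shift the counts so that $c_k=0$. Let $Z(u^+,u^-)$ be the total weight of the $k$-sets that contain every item above $u^+$ and none below $-u^-$. Thus $Z(u)=Z(u,u)$. Fix $2t\le u<u'$. We relax the two constraints one at a time.

\textbf{Omitting high items.} Let $P=\{j:u<c_j\le u'\}$ and $Q=\{j>k:c_j\ge-u\}$. A set counted by $Z(u',u)$ that omits $i$ items of $P$ contains at least $i$ items of $Q$. Replace the first $i$ of these by the omitted items. The result is counted by $Z(u)$, and the weight grows by a factor of at least $e^{\gamma ui}$. Each result arises at most $\binom{|P|}{i}\binom{|Q|}{i}$ times. Hence
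\[
\frac{Z(u',u)}{Z(u)}\le\sum_i\binom{|P|}{i}\binom{|Q|}{i}e^{-\gamma ui}\le\Gamma_{P,Q}(e^{-\gamma u/2})^2.
\]
Either $(P,Q)$ is a $t$-pair, or one of its sets is empty and $\Gamma_{P,Q}=1$.

\textbf{Including low items.} Let $\Lambda$ be the polynomial of the $t$-split
\[
U=\{j\le k:c_j\le u'\},\quad X=\{j>k:c_j\ge-t\},\quad Y=\{j:-u'\le c_j<-t\}.
\]
A set counted by $Z(u')$ has exactly $|U|$ items in this zone. If $i$ of them have count below $-u$, then it omits at least $|X|+i$ items of $U\cup X$. Replace the $i$ low items by any $i$ of these. There are at least $\binom{|X|+i}{i}$ ways to do so. Each result is counted by $Z(u',u)$, and the weight grows by a factor of at least $e^{\gamma(u-t)i}\ge e^{\gamma ui/2}$. Each result arises at most $\binom{|U|}{i}\binom{|Y|}{i}$ times. Therefore $Z(u')\le\Lambda(e^{-\gamma u/2})Z(u',u)$, and
\begin{equation}\label{eq:setstep}
Z(u')/Z(u)\le\Gamma_{P,Q}(e^{-\gamma u/2})^2\,\Lambda(e^{-\gamma u/2}).
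\end{equation}
Both zones have width at most $w=2u'$.

\textbf{Combining scales.} Let $u_0=1/(8\eps)$. If $2t<u_0$, apply \eqref{eq:setstep} with $u=2t$ and $u'=u_0$. Here $e^{4\eps w}=e<3$, so Lemma~\ref{lem:pairs} forces $\Gamma_{P,Q}=1$. Also $\rho_w\ge1/2$, so \eqref{eq:power} gives
\[
Z(u_0)/Z(2t)\le\Lambda(\rho_w)^2\le(1+H\sqrt e)^2\le1+5H=\Phi(\ln6).
\]
For $u\ge\max(2t,u_0)$, apply \eqref{eq:setstep} with $u'=2u$. Now $e^{-\gamma u/2}\le\rho_w$. Lemma~\ref{lem:pairs}, the definition of $H$, and \eqref{eq:phi} give $Z(2u)/Z(u)\le\Phi(16\eps u)^3\le\Phi(48\eps u)$.

Given any $u>2t$, double $\max(2t,u_0)$ until it is at least $u$. The values that get doubled sum to less than $2u$. By \eqref{eq:phi},
\[
Z(u)/Z(2t)\le\Phi(\ln6+96\eps u)\le1+6He^{96\eps u}.
\]
Apply Lemma~\ref{lem:growth} with $T=2t$ and $\eta=1$.
\end{proof}

\subsection{Ordering the Set}

Identify $A$ with $[k]$ in sorted order. In Step 2(a), $Z(u)$ is the permanent of the symmetric matrix
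\[
W_u(i,j)=e^{-\gamma|v_i-v_j|}\cdot\mathbf 1\{|v_i-v_j|\le u\}.
\]
The difficulty is that one large displacement can be offset by a long chain of small ones, and there may be very many such chains. The next lemma uses symmetry to bound their total weight by local quantities. Let $F_u(I,J)$ be the permanent of $W_u$ with rows $I$ and columns $J$ deleted, and let $F_u(K)=F_u(K,K)$.

\begin{lemma}\label{lem:minor}
Partition $[k]$ into cells, within each of which the values $v_i$ differ by at most $\omega$. Let $n(i)$ be the size of the cell containing $i$. If $|I|=|J|=L$, then
\[
F_u(I,J)\le Z(u+\omega)\,\frac{(2e^{1+2\gamma\omega})^L}{\sqrt{\prod_{i\in I}n(i)\prod_{j\in J}n(j)}}.
\]
\end{lemma}
\begin{proof}
Let $B=I\cap J$, and let $D$ be the symmetric difference of $I$ and $J$. We first show that
\begin{equation}\label{eq:reflect}
F_u(I,J)^2\le\sum_{K\subseteq D}F_u(B\cup K)\,F_u(B\cup(D\setminus K)).
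\end{equation}
Since $W_u$ is symmetric, the left side equals $F_u(I,J)F_u(J,I)$. Superimpose a red matching counted by the first factor and a blue matching counted by the second. The resulting bipartite multigraph consists of cycles and paths. The endpoints of the paths are exactly the rows and columns indexed by $D$.

For each $i\in D$, add an auxiliary edge from row $i$ to column $i$. This closes the paths into even cycles. Recolor these new cycles alternately, by any fixed rule, and then delete the auxiliary edges. Let $K$ index the auxiliary edges that were red. We obtain a pair of matchings counted by term $K$ of \eqref{eq:reflect}, with the same product of weights.

This map is injective. The multigraph and the colors on its original cycles are unchanged. The original colors on each path are forced, because $I$ and $J$ determine the original color at each endpoint. This proves \eqref{eq:reflect}.

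Next we show that, for every $K\subseteq[k]$,
\begin{equation}\label{eq:insert}
F_u(K)\le Z(u+\omega)\prod_{i\in K}\frac{e^{1+2\gamma\omega}}{n(i)}.
\end{equation}
Since $(n)_j\ge(n/e)^j$ for $j\le n$, there are at least $\prod_{i\in K}(n(i)/e)$ injections $f\colon K\to[k]$ that preserve cells. For each, fix a cell-preserving permutation $\tau_f$ that satisfies $\tau_f(f(i))=i$ on $K$ and moves only points of $K\cup f(K)$.

Take a permutation $\pi$ counted by $F_u(K)$, and extend it by the identity on $K$. Then $\pi\circ\tau_f$ has radius at most $u+\omega$. Its weight is at least $e^{-2\gamma\omega|K|}$ times that of $\pi$. Moreover, $f$ is the restriction of $(\pi\circ\tau_f)^{-1}$ to $K$, so distinct pairs $(\pi,f)$ give distinct permutations. This proves \eqref{eq:insert}.

Finally, substitute \eqref{eq:insert} into the at most $4^L$ terms of \eqref{eq:reflect} and take square roots.
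\end{proof}

\begin{lemma}\label{lem:order}
If $R(A)\le4t$, then Step 2 satisfies $\PP[R>128t]\le2H$.
\end{lemma}
\begin{proof}
If $c_r>c_k+4t$ then $v_r=c_r$, and otherwise $v_r\ge c_k-4t$. So $0\le c_r-v_r\le8t$ for all $r\in[k]$.

Fix $\sigma\ge8t$, and let cell $b$ be $\{r\in[k]:b\sigma\le c_r<(b+1)\sigma\}$. Within a cell, the values $v_r$ differ by at most $2\sigma$. Call two nonempty cells \emph{linked} if their indices differ by some $\Delta\in\{5,\dots,17\}$. If $6\sigma<|v_i-v_j|\le16\sigma$, then $5\sigma<|c_i-c_j|\le17\sigma$, so the cells of $i$ and $j$ are linked.

Two linked cells form a $t$-pair whose zone has width at most $18\sigma$. Classify these pairs by $\Delta$ and by the larger index modulo $18$. There are $13\cdot18=234$ classes, and each has disjoint zones. Let $\rho=\rho_{18\sigma}=e^{-2\gamma\sigma}$. By Lemma~\ref{lem:pairs}, the product over \emph{ordered} linked pairs satisfies
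\[
G:=\prod_{(P,Q)}\Gamma_{P,Q}(\rho)\le\Phi(72\eps\sigma)^{468}.
\]
We claim that $Z(16\sigma)\le G^6Z(8\sigma)$ in both versions of Step 2.

\textbf{Step 2(a).} Group the permutations of radius at most $16\sigma$ by their set $E$ of edges $(i,j)$ with $|v_i-v_j|>6\sigma$. The group of $E$ has weight at most $e^{-6\gamma\sigma|E|}F_{6\sigma}(I,J)$, where $I$ and $J$ are the rows and columns of $E$. Lemma~\ref{lem:minor} with $\omega=2\sigma$, together with $2e<6$, gives
\[
\frac{Z(16\sigma)}{Z(8\sigma)}\le\sum_E\prod_{(i,j)\in E}\frac{6\rho}{\sqrt{n(i)n(j)}}
\le\prod_{(P,Q)}\sum_{j\ge0}\binom{|P|}{j}\binom{|Q|}{j}\frac{j!\,(6\rho)^j}{(|P||Q|)^{j/2}}.
\]
The second inequality holds because $E$ restricts to a matching on each ordered linked pair. Since $\binom nj j!\le n^j$, the inner sum is at most $\Gamma_{P,Q}(6\rho)$. The claim follows from \eqref{eq:power}.

\textbf{Step 2(b).} Here $\rho=1$ and $Z(u)=\prod_iD_i(u)$, where $D_i(u)=|\{r:|v_i-v_r|\le u\}|$. For $i$ in cell $P$, we have $D_i(8\sigma)\ge|P|$. Also $D_i(16\sigma)-D_i(8\sigma)$ is at most the total size of the cells linked to $P$. Therefore
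\[
\frac{Z(16\sigma)}{Z(8\sigma)}\le\prod_{(P,Q)}\Big(1+\frac{|Q|}{|P|}\Big)^{|P|}\le\prod_{(P,Q)}\binom{|P|+|Q|}{|P|}=\prod_{(P,Q)}\sum_j\binom{|P|}{j}\binom{|Q|}{j}\le G^2.
\]

This proves the claim. With $u=8\sigma$, it yields $Z(2u)\le\Phi(25272\eps u)Z(u)$ for all $u\ge64t$. Repeated doubling and \eqref{eq:phi} give $Z(u)\le(1+He^{50544\eps u})Z(64t)$. Since $\lambda\ge2\cdot50544\eps$, Lemma~\ref{lem:growth} applies with $T=64t$ and $\eta=1$.
\end{proof}

\subsection{Overall Algorithm}\label{sec:overall}

\begin{theorem}\label{thm:main}
For all $d,k,m,\eps$, \mixed{} has a $2^{20}\eps$-DP implementation such that, for all $c$ and all $t\ge0$,
\[
\PP[\linv>256t]\le\min\{1,\,15H(c,t)\}\le20\beta_\eps(c,t).
\]
If $m\ge k$, it uses $O(d\log d+k^2\log k)$ arithmetic operations. Otherwise it runs in time polynomial in $d$, $c_{(1)}$, $\eps$, and $1/\eps$.
\end{theorem}
\begin{proof}
\textbf{Utility.} The second inequality follows from Lemma~\ref{lem:lower}: if $H>1/3$ then $\beta_\eps>1/4$, and otherwise $H\le\frac43\beta_\eps$.

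For the first, we may assume $H\le1/3$. We may also assume $t>0$, since the counts are integers and replacing $t=0$ by $t=1/512$ changes neither side. By Lemmas~\ref{lem:set} and~\ref{lem:order}, with probability at least $1-14H$ the two radii are at most $4t$ and $128t$. In that event, an item outside $A$ exceeds an item in $A$ by at most $8t$. Each item in $A$ is within $128t$ of the value $v_r$ assigned to it, and these values are nonincreasing along the output. Hence $\linv\le256t$.

\textbf{Privacy and runtime.} Let $\zeta=\min(\eps,1/20)$. Appendix~\ref{app:sampling} gives a sampler with the stated runtime whose output probabilities are all within a factor $e^{\pm\zeta}$ of those of \mixed. Its failure probability is at most $14e^\zeta H\le15H$. By Lemma~\ref{lem:privacy}, its privacy parameter is at most $4\lambda+110\eps\le2^{20}\eps$.
\end{proof}

Integrating over $t$ shows that, on every dataset, the expected inversion error of \mixed{} is at most a constant times the expected signed error of any symmetric $\eps$-DP mechanism.

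\paragraph{Example.} Choosing the better of Laplace noise and \joint{} does not give this guarantee. Let $m<k=d$ with $k\ge4$ even, and let $\eps\le1$. Group the items into widely separated pairs. Give one pair the gap $\lceil m/\eps\rceil$ and the others the gap $\lceil m\ln(k)/\eps\rceil$.

A $0$-split within a pair has $\Lambda(\rho)\le1+\rho$, and $\rho_w\le k^{-2}$ once $w$ reaches the larger gap. For large enough separation, it follows that $H(c,0)\le e^{-2m}$. So \mixed{} is exactly correct with probability at least $1-15e^{-2m}$. At any privacy level $O(\eps)$, Laplace noise reverses the first pair with constant probability. When $m\ln k=o(k)$, \joint{} errs with probability tending to one, because $2^{k/2}$ sequences have error $O(m\ln(k)/\eps)$.

\section{Approximate Differential Privacy}

\begin{theorem}\label{thm:approx}
Let $d=k=m\ge2000$ be even. Let $\eps,\eps'\in(0,1]$, $\delta\in(0,1)$, and $\delta'\le\eps'/\sqrt k$. For every $(\eps',\delta')$-DP mechanism $M$ there is a dataset $c^*$ on which
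\begin{enumerate}
\item $M$ has $\EE[\ell_+]\ge\sqrt k/(800\eps')$, and
\item some symmetric $(\eps,\delta)$-DP mechanism always has $\linv\le4\lceil\ln(1/\delta)/\eps\rceil+1$.
\end{enumerate}
\end{theorem}

For $\eps'=O(\eps)$ and inverse-polynomial $\delta$, the ratio is $\Omega(\sqrt k/\log k)$. No choice of constants can therefore extend Theorem~\ref{thm:main} to approximate DP.

\begin{proof}
Let $J=k/2$, $h=\lceil\ln(1/\delta)/\eps\rceil$, and $n=\lfloor\sqrt J/(31\eps')\rfloor\ge1$. Group the items into $J$ pairs, and start both items of pair $i$ at count $i(2n+4h+2)$. Draw independent uniform $p_i\in[-1,1]$. Given $p$, draw independent signs $x_{ai}$ with mean $p_i$, for $a\in[n]$ and $i\in[J]$. User $a$ votes for the first item of pair $i$ if $x_{ai}=1$, and for the second otherwise. Counts in different pairs differ by more than $n+4h+1$.

\textbf{Lower bound for $M$.} Suppose $\EE[\ell_+]\le n/8$ on this random dataset. Let $g_i=\sum_ax_{ai}$. Let $y_i=1$ if $M$ lists the first item of pair $i$ before the second, and $y_i=-1$ otherwise. If $\ell_+<n$, every pair occupies its own two positions. In all cases, then, $y_ig_i\ge|g_i|-2\ell_+$. Since $\EE|g_i|\ge n\EE|p_i|=n/2$, we get $\EE[y_ig_i]\ge n/4$.

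Let $V_a=\sum_iy_i(x_{ai}-p_i)$. The posterior mean of $p_i$ given the votes is $g_i/(n+2)$. Thus
\[
\sum_a\EE[V_a]=\frac{2}{n+2}\sum_i\EE[y_ig_i]\ge\frac J6.
\]
Define $V_a'$ in the same way, but run $M$ without user $a$. Then $\EE[V_a']=0$ and $\EE[(V_a')^2]\le J$. The positive and negative parts of $V_a'$ therefore have equal means, each at most $\sqrt J/2$. Both $V_a$ and $V_a'$ are bounded by $2J$ in absolute value. Applying privacy to the two parts separately gives
\[
\EE[V_a]\le(e^{\eps'}-e^{-\eps'})\sqrt J/2+4J\delta'\le5\eps'\sqrt J.
\]
Hence $n\ge\sqrt J/(30\eps')$, a contradiction. Some realization $c^*$ therefore has $\EE[\ell_+]>n/8\ge\sqrt k/(800\eps')$.

\textbf{The competitor.} Cut the positions into blocks wherever $c^*_{(r)}-c^*_{(r+1)}>4h+1$. On input $c$, compute $\Delta(c)=\max_r|c_{(r)}-c^*_{(r)}|$. Draw $\xi\in\{0,\dots,2h\}$ in proportion to $e^{-\eps|\xi-h|}$. If $\Delta(c)\le\xi$, sort the items by count and shuffle each block of positions uniformly. Otherwise output a uniformly random ordering. This mechanism is symmetric.

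The test is $(\eps,\delta)$-DP, since $\Delta$ has sensitivity $1$ and each extreme value of $\xi$ has probability at most $\delta$. Consider two neighbors. If both have $\Delta>2h$, the test always fails on both. Otherwise one of them has gaps of at least $2$ at all cuts, so both place the same items in each block. In either case, the output is the same randomized function of the test result. The mechanism is therefore $(\eps,\delta)$-DP.

On $c^*$ the test always passes. Each block is a single item or a pair with gap at most $4h+1$, so $\linv\le4h+1$.
\end{proof}

\section{Conclusion}

Under pure DP, knowing the sorted counts in advance is worth only constant factors for top-$k$, whatever the contribution bound. Under approximate DP it can be worth a polynomial factor. We do not know whether an instance-optimal mechanism exists under concentrated DP, or for $\ell_1$ error. It also remains to reduce the constants in Theorem~\ref{thm:main}, find a practical sampler for $m<k$, and evaluate \mixed{} on real data.

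\appendix

\section{Proof of the Tradeoff Lower Bound (Proposition~\ref{prop:tradeoff})}\label{app:tradeoff}

We may assume $\eps'\le\eps/\eta$. Choose a large integer $t$, and let $g=\lfloor\eta t\rfloor+1\le2\eta t$ and $L=\lfloor\eps t/8\rfloor$. Next choose a large $q$, and form $q$ groups of $L$ pairs of items. In the dataset $c^0$, the two items of each pair are tied. Different pairs are separated by an amount that we choose last and make very large.

Given a choice $\sigma$ of a winner in each pair, let $c^\sigma$ add $t$ to each winner. For a group $G$, let $c^{\sigma,G}$ add a further $g$ to each winner in $G$.

We first show that $\beta_\eps(c^{\sigma,G},t)\le1/8$. Let $\ell'=\ell_+\cdot\mathbf 1\{\ell_+>t\}$. The error $\ell_+$ has sensitivity $1$, and distinct relabelings of $c^{\sigma,G}$ are at distance at least $t$. So $\ell'(\cdot,S)$ is $2$-Lipschitz on the set of relabelings. In the spirit of~\cite{BCSZ18}, extend it to all datasets by
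\[
f(x,S)=\min_\pi\big[\ell'(\pi c^{\sigma,G},S)+2\dist(x,\pi c^{\sigma,G})\big].
\]
This has sensitivity $2$, so sampling in proportion to $e^{-\eps f/4}$ is $\eps$-DP. On each relabeling, the $2^{(q-1)L}$ good sequences have weight $1$. Fewer than $2^{qL}$ other sequences keep all pairs in their own positions, and each has weight at most $e^{-\eps t/4}$. The remaining weights vanish as the separation grows. The failure probability is thus at most $2^Le^{-\eps t/4}+o(1)\le1/8$.

Now let the $\eps'$-DP mechanism $M$ have the guarantee of Theorem~\ref{thm:joint}. Since $t+g>(1+\eta)t$, $M(c^{\sigma,G})$ orders all pairs of $G$ according to $\sigma$ with probability at least $1/2$. By privacy, $M(c^\sigma)$ does so with probability at least $e^{-\eps'g}/2$.

Take $\sigma$ uniform, and let $\phi$ be the fraction of groups that the output orders according to $\sigma$. Under $M(c^\sigma)$, we have $\EE[\phi]\ge e^{-\eps'g}/2$. Under $M(c^0)$, $\phi$ is an average of $q$ independent indicators of mean $2^{-L}$. By Chebyshev's inequality, it exceeds $2^{1-L}$ with probability at most $2^L/q$. Under $M(c^\sigma)$, the same event has probability at most $e^{\eps t/\eta}2^L/q$, which is at most $2^{1-L}$ for large $q$.

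Hence $e^{-\eps'g}/2\le2^{2-L}$. For large $t$, this gives
\[
\eps'\ge\frac{(L-3)\ln2}{2\eta t}\ge\frac{\eps}{25\eta}.
\]

\section{Full Sampling and Runtime Proof (Theorem~\ref{thm:main})}\label{app:sampling}

As in~\cite{GJMR22}, each step first samples a radius and then an output. Let $u_1<\dots<u_L$ include all possible radii, and let $u_{L+1}=\infty$. Sample $i$ in proportion to
\[
(e^{-\lambda u_i}-e^{-\lambda u_{i+1}})\,Z(u_i).
\]
Then sample an output of radius at most $u_i$ in proportion to $\mu$. The sum over $i$ telescopes, so each output has probability proportional to $\mu e^{-\lambda R}$. In Step 1 the radii are among the $d$ values $|c_j-c_{(k)}|$. In Step 2 they are among the $k^2$ values $|v_i-v_j|$.

\textbf{The case $m\ge k$.} All weights $\mu$ equal $1$. In Step 1, a set of radius at most $u$ consists of the items above $c_{(k)}+u$ and a subset, of fixed size, of the items within $u$ of $c_{(k)}$. So $Z(u)$ is a binomial coefficient, and the step takes $O(d\log d)$ operations.

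In Step 2(b), sort the $k^2$ values $|v_i-v_j|$ and scan them in increasing order. Each value increments one factor of $Z(u)=\prod_iD_i(u)$, which takes constant time. Given the radius, the values $y(j)$ are independent and uniform on intervals. This step takes $O(k^2\log k)$ operations.

\textbf{The case $m<k$.} In Step 1, $Z(u)$ is a known factor times an elementary symmetric polynomial in the weights $e^{\gamma c_j}$ of the items within $u$ of $c_{(k)}$. The usual recurrence computes it, and samples a set, in $O(dk)$ operations per radius.

In Step 2(a), choose the radius and then $s_1,\dots,s_k$ in turn. Each of these $k+1$ choices has probabilities proportional to known multiples of permanents of nonnegative matrices. We use the following theorem of Jerrum, Sinclair, and Vigoda~\cite{JSV04}. The permanent of a nonnegative rational matrix can be estimated within a factor $e^{\pm a}$, with failure probability $\nu$, in time polynomial in the input size, $1/a$, and $\log(1/\nu)$.

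Estimate each permanent within a factor $e^{\pm\zeta/(4k+4)}$, rounding the entries finely enough to fit within this tolerance. Under exact sampling, every ordering has probability at least
\[
p_{\min}=e^{-(\lambda+\gamma k)c_{(1)}}/k!.
\]
Choose $\nu$ so that the probability that any estimate fails is at most $\zeta p_{\min}/10$. The runtime is then polynomial in $d$, $c_{(1)}$, $\eps$, and $1/\eps$.

Consider the idealized sampler that replaces each failed estimate by the true value. Each of its $k+1$ choices has probabilities within a factor $e^{\pm\zeta/(2k+2)}$ of exact, so its output probabilities are within a factor $e^{\pm\zeta/2}$ of exact. The actual sampler differs from it with probability at most $\zeta p_{\min}/10$. An ordering of exact probability $p$ is therefore output with probability between $(e^{-\zeta/2}-\zeta/10)p$ and $(e^{\zeta/2}+\zeta/10)p$. For $\zeta\le1/20$, this range lies within $[e^{-\zeta}p,\,e^{\zeta}p]$.

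\end{document}
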